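# Sharp Bounds for Sparse Approximation of the Hessian of Entropic Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order methods for shuffled regression use the Hessian of the entropic optimal transport (EOT) distance with respect to the data points. Li, Lu, Tao and Ye derived this dense matrix in closed form and proposed its sparse approximation as a direction for further work. We determine how sparse it can be made on their benchmark: $N$ uniform random points in the unit square, transported to themselves with quadratic cost. Let the regularization satisfy $64\log N/N\le\epsilon\le c$ and the relative spectral-norm error satisfy $N^{-1/3}\le\delta\le c$, for a small constant $c$. With high probability, the least number of nonzero entries is of exact order $N\log^2(1/\epsilon)/\delta^2$. A correction of rank up to $\epsilon^{-1/4}$ does not lower this order. Any approximation that only discards entries must keep $\Omega(N^2)$ of them. The upper bound extends to all costs, weights and regularization strengths when the error is measured against a block-diagonal covariance term of the Hessian. The logarithm is then replaced by the Shannon capacity of the coupling.

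## 1. Introduction

Entropic optimal transport compares two point clouds whose correspondence is unknown. In shuffled regression and registration, a source cloud $\mathbf Y=\{\mathbf y_i\}_{i=1}^M\subset\mathbb R^d$ depends on a parameter and is fitted to a target cloud $\mathbf Y^*=\{\mathbf y_j^*\}_{j=1}^N$ by minimizing the EOT distance. Newton's method for this problem is built on the Hessian $\mathcal T$ of the distance with respect to $\mathbf Y$, which we view as a symmetric $Md\times Md$ matrix.

Li, Lu, Tao and Ye [1] gave an analytical expression for $\mathcal T$ and a stable algorithm to evaluate it. The output has $M^2d^2$ entries, and the first open direction in their conclusion is sparse approximation of the Hessian. We measure the room for such an improvement by

$$
\operatorname{spar}(\delta):=\min\{\operatorname{nnz}(Z):\ \|\mathcal T-Z\|\le\delta\|\mathcal T\|\},
$$

where $\operatorname{nnz}$ counts nonzero entries and $\|\cdot\|$ is the spectral norm.

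When $\epsilon$ is small, most entries of the coupling matrix are negligible, and one might expect the same of $\mathcal T$. However, $\mathcal T$ contains the pseudo-inverse of an ill-conditioned matrix, through which distant points interact. We show that for evenly spread planar clouds every length scale between $\sqrt\epsilon$ and $1$ matters, and that the number of entries needed grows with the square of the number of scales.

The lower bound rests on a comparison of two horizontal displacements of the cloud. A displacement that oscillates horizontally is almost a gradient, and one that oscillates vertically is a shear. The Hessian distinguishes them at every scale. Summing their differences over the scales gives a test matrix whose pairing with $\mathcal T$ grows while its entries stay bounded.

The paper makes three contributions.

- *Lower bounds.* For an evenly spread planar target and a nearby source, with quadratic cost and uniform weights, we prove $\operatorname{spar}(\delta)\ge cN\delta^{-2}\log^2\min(1/\epsilon,N\delta^2)$, provided $\delta$ is small and the minimum is large. For small $\epsilon$ and $\delta$, thresholding needs $\Omega(N^2)$ entries (Theorem 4.5). The first bound extends to sparse-plus-low-rank approximation (Theorem 4.6).

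- *An upper bound without a condition number.* Every EOT Hessian has an approximation with $O_d(M(1+\operatorname{Cap})^2/\delta^2)$ entries, where $\operatorname{Cap}\le\log\min(M,N)$ is the capacity of the coupling. The error is at most $\delta$ times a block-diagonal covariance term (Theorem 3.2).

- *Exact orders.* For $N^{-1/3}\le\delta\le c$, the bounds match on the benchmark of [1] when $64\log N/N\le\epsilon\le c$. They also match for two independent samples when $CN^{-1/3}\sqrt{\log N}\le\epsilon\le c$. For such $\delta$, the worst case over all uniformly weighted quadratic self-transport problems in a fixed dimension $d\ge2$ is $\Theta(N\log^2N/\delta^2)$ (Section 5).

### 1.1 Outline

Section 2 recalls the Hessian formula and rewrites it as a least-squares problem. Section 3 discusses earlier work and proves the upper bound. Section 4 proves the lower bounds, and Section 5 applies both to data clouds. The technical proofs are collected in two appendices.

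## 2. The EOT Loss and Its Hessian

### 2.1 The EOT distance

Let $\boldsymbol\mu,\boldsymbol\nu$ be positive probability vectors, and let $C_{ij}=c(\mathbf y_i,\mathbf y_j^*)$ for a twice continuously differentiable cost. The EOT distance is

$$
\mathrm{OT}_\epsilon=\min_{\Pi\mathbf 1=\boldsymbol\mu,\ \Pi^\top\mathbf 1=\boldsymbol\nu}\ \sum_{ij}C_{ij}\Pi_{ij}+\epsilon\,\mathrm{KL}(\Pi,\boldsymbol\mu\otimes\boldsymbol\nu).
$$

From now on $\Pi$ is the unique minimizer. It is a positive diagonal scaling of the matrix $(e^{-C_{ij}/\epsilon})$. The *symmetric problem* has $\mathbf Y=\mathbf Y^*$, uniform weights and the cost $|\mathbf y-\mathbf y^*|^2$. As in [1], only the source is differentiated.

We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\langle X,W\rangle=\sum X_{ik}W_{ik}$. Recall that $|\langle X,W\rangle|\le\|X\|\|W\|_*$.

### 2.2 A least-squares form of the Hessian

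Put $\gamma_{ij}=\partial C_{ij}/\partial\mathbf y_i$. Let $p_i=\Pi_{i\cdot}/\mu_i$, and let $\mathbb E_i,\operatorname{Var}_i,\operatorname{Cov}_i$ refer to an index $j$ drawn from $p_i$. Define block-diagonal matrices $\mathcal T_0,D$ and matrices $L,B$ by

$$
(\mathcal T_0)_i=\sum_j\Pi_{ij}\frac{\partial^2C_{ij}}{\partial\mathbf y_i^2},\qquad D_i=\frac{\mu_i}{\epsilon}\operatorname{Cov}_i(\gamma_i),
$$

$$
g^\top Lg=\sum_i\mu_i\operatorname{Var}_i(g),\qquad (Bg)_i=\frac{\mu_i}{\sqrt\epsilon}\operatorname{Cov}_i(\gamma_i,g).
$$

Thus $L=\operatorname{diag}(\boldsymbol\nu)-\sum_i\mu_ip_ip_i^\top$ is a graph Laplacian on the targets. It is a Schur complement of the matrix $\mathbf H=\begin{bmatrix}\operatorname{diag}(\boldsymbol\mu)&\Pi\\ \Pi^\top&\operatorname{diag}(\boldsymbol\nu)\end{bmatrix}$ studied in [1]. Its kernel consists of the constants, which $B$ annihilates.

**Proposition 2.1.** *We have $\mathcal T=\mathcal T_0-S$, where*

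$$
v^\top Sv=\frac1\epsilon\min_{f,g}\sum_{ij}\Pi_{ij}(v_i\cdot\gamma_{ij}-f_i-g_j)^2. \tag{1}
$$

*Moreover, $S=D-A$ with $A=BL^\dagger B^\top$, and $0\preceq S\preceq D$ and $B^\top B\preceq\|D\|L$.*

*Proof.* Let $\mathcal Rv$ list the row and column sums of the matrix $(\Pi_{ij}\,v_i\cdot\gamma_{ij})$. The Hessian formula of [1] states that

$$
v^\top\mathcal Tv=v^\top\mathcal T_0v-\frac1\epsilon\sum_{ij}\Pi_{ij}(v_i\cdot\gamma_{ij})^2+\frac1\epsilon(\mathcal Rv)^\top\mathbf H^\dagger\mathcal Rv .
$$

The normal equations of (1) are $\mathbf H(f,g)=\mathcal Rv$, so this is (1). Minimizing over $f$ and rescaling $g$ gives

$$
v^\top Sv=\min_g\,(v^\top Dv-2v^\top Bg+g^\top Lg)=v^\top(D-A)v.
$$

Finally, $|(Bg)_i|^2\le\|D_i\|\,\mu_i\operatorname{Var}_i(g)$ by Cauchy–Schwarz. ∎

For the quadratic cost with uniform weights and $M=N$, we have $\mathcal T_0=\frac2NI$, and (1) vanishes when all $v_i$ are equal. Hence $\|\mathcal T\|\ge2/N$.

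## 3. Sparsification of the Hessian

### 3.1 Previous methods for sparse approximation

Sparse Newton solvers for EOT [2, 3, 4] and their sparse-plus-low-rank variant [5] approximate the Hessian in the dual potentials. That matrix is essentially $\mathbf H$, and its off-diagonal entries are those of $\Pi$. The data Hessian involves $\mathbf H^\dagger$, so those results do not apply to it. FlashSinkhorn [6] computes products $\mathcal Tv$ without storing $\mathcal T$, at the price of a linear solve for each product. We know of no earlier nontrivial bound on $\operatorname{spar}(\delta)$.

Entrywise sparsification of general matrices goes back to Achlioptas and McSherry [7]. Braverman, Krauthgamer, Krishnan and Sapir [8] gave upper bounds in terms of numerical sparsity. They matched these up to logarithmic factors on specially constructed matrices. Here the matrix is prescribed, and the logarithmic factors are the object of study.

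The closest work to our upper bound concerns electrical flows. Schild, Rao and Srivastava [9] proved that the entrywise absolute value of the transfer current matrix of an $n$-vertex graph has norm $O(\log^2n)$. Gurel-Gurevich, Nachmias and Sachdeva [10] improved this to $O(\log n)$. The next lemma is an analogue for $A$, and its use of a heat flow and entropy dissipation should be credited to [10]. We adapt that approach to vector-valued blocks. We also separate the first jump of the flow, which replaces $\log n$ by a capacity.

### 3.2 General positive coupling matrices

The Shannon capacity of the channel $i\mapsto p_i$ is

$$
\operatorname{Cap}=\min_q\max_i\mathrm{KL}(p_i,q),
$$

where $q$ ranges over probability vectors. Taking $q$ uniform, or equal to the average of the $p_i$, gives $\operatorname{Cap}\le\log\min(M,N)$.

Let $\xi_{ij}=(\operatorname{Cov}_i(\gamma_i)^{1/2})^\dagger(\gamma_{ij}-\mathbb E_i\gamma_i)$, so that $\mathbb E_i\xi_i=0$ and $\mathbb E_i|\xi_i|^2\le d$. Put $(\hat Bg)_i=\sqrt{\mu_i}\,\mathbb E_i[\xi_ig]$ and $\hat A=\hat BL^\dagger\hat B^\top$. Then $A=D^{1/2}\hat AD^{1/2}$.

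**Lemma 3.1 (Localization).** *The $M\times M$ matrix of block norms $(\|\hat A_{ik}\|_*)$ has spectral norm at most $K:=4d(\operatorname{Cap}+5)$.*

*Proof.* The matrix is symmetric and nonnegative, so it suffices to bound its quadratic form at a unit vector $a\ge0$. The vector

$$
w'_j=\frac1{2d}\sum_ia_i^2p_{ij}(|\xi_{ij}|^2+d)
$$

is positive and has mass at most one. Let $q$ attain the capacity. Choose a probability vector $w\ge(w'+q)/2$ and set $\Delta=\operatorname{diag}(w)$.

For a vector $\pi\ge0$ put $\varphi=\pi/w$ and $\Phi(\pi)=\sqrt\varphi^{\,\top}L\sqrt\varphi$. The function $\Phi$ is convex and homogeneous of degree one, because $(\sqrt s-\sqrt t)^2$ is.

*Step 1: one probability vector.* Let $u=\sqrt\varphi$. Since $\xi_i$ is centered,

$$
|\mathbb E_i[\xi_i\varphi]|^2=|\mathbb E_i[\xi_i(u-\mathbb E_iu)(u+\mathbb E_iu)]|^2\le2\operatorname{Var}_i(u)\,\mathbb E_i[(|\xi_i|^2+d)\varphi].
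$$

If $\pi$ has mass one, Cauchy–Schwarz in $i$ gives

$$
\Big(\sum_ia_i|(\hat B\varphi)_i|\Big)^2\le4d\,\Phi(\pi)\sum_jw'_j\varphi_j\le8d\,\Phi(\pi). \tag{2}
$$

*Step 2: heat flow.* The semigroup $U_t=\exp(-tL\Delta^{-1})$ preserves probability vectors. Put $\varphi_t^j=\Delta^{-1}U_te_j$ and $L_w=\Delta^{-1/2}L\Delta^{-1/2}$. Then

$$
\sum_jw_j\varphi_t^j(\varphi_t^j)^\top=\Delta^{-1/2}e^{-2tL_w}\Delta^{-1/2}.
$$

The matrix $\Delta^{-1/2}L_w^\dagger\Delta^{-1/2}$ is a generalized inverse of $L$, and $\hat B\mathbf 1=0$. Hence

$$
\hat A=2\int_0^\infty\sum_jw_j(\hat B\varphi_t^j)(\hat B\varphi_t^j)^\top dt.
$$

By (2),

$$
\sum_{ik}a_ia_k\|\hat A_{ik}\|_*\le16d\sum_jw_j\int_0^\infty\Phi(U_te_j)\,dt. \tag{3}
$$

*Step 3: the first jump.* Fix $j$. Let $\lambda=\nu_j/w_j$ and $\pi=\sum_i(\Pi_{ij}/\nu_j)p_i$. Then $L\Delta^{-1}e_j=\lambda(e_j-\pi)$, so

$$
U_te_j=e^{-\lambda t}e_j+\int_0^t\lambda e^{-\lambda(t-s)}U_s\pi\,ds.
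$$

Since $\Phi(e_j)\le\lambda$, convexity and homogeneity give

$$
\int_0^\infty\Phi(U_te_j)\,dt\le1+\int_0^\infty\Phi(U_s\pi)\,ds.
$$

The inequality $(x-y)(\log x-\log y)\ge4(\sqrt x-\sqrt y)^2$ shows that $\frac d{ds}\mathrm{KL}(U_s\pi,w)\le-4\Phi(U_s\pi)$. The last integral is therefore at most $\mathrm{KL}(\pi,w)/4$. Finally, $\pi$ is a mixture of the $p_i$ and $w\ge q/2$, so $\mathrm{KL}(\pi,w)\le\operatorname{Cap}+\log2$. Substituting in (3) proves the lemma. ∎

### 3.3 Construction of the sparse matrix

We use the theorem of Batson, Spielman and Srivastava [11]. If $V=\sum_eb_eb_e^\top$ is an $n\times n$ matrix and $0<\eta<1$, then there are weights $s_e\ge0$, at most $\lceil n/\eta^2\rceil$ of them nonzero, such that

$$
(1-\eta)^2V\preceq\sum_es_eb_eb_e^\top\preceq(1+\eta)^2V.
$$

**Theorem 3.2 (Upper bound).** *For every EOT problem and every $\delta\in(0,1)$, there is a symmetric matrix $Z$ with*

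$$
-\delta D\preceq\mathcal T-Z\preceq\delta D,\qquad \operatorname{nnz}(Z)\le C_d\,M(1+\operatorname{Cap})^2/\delta^2,
$$

*where $C_d$ depends only on $d$.*

*Proof.* By Lemma 3.1 and the Perron–Frobenius theorem, applied on each connected component, there is a positive vector $z$ with $\sum_k\|\hat A_{ik}\|_*z_k\le Kz_i$. For each $i<k$ and each term $\sigma uv^\top$ in the singular value decomposition of $\hat A_{ik}$, form

$$
b=\sqrt\sigma\Big(\sqrt{z_k/z_i}\;e_i\otimes u+\sqrt{z_i/z_k}\;e_k\otimes v\Big).
$$

The sum $V=\sum bb^\top$ has the same off-diagonal blocks as $\hat A$, and its diagonal blocks have trace at most $K$. Each $bb^\top$ is bounded by twice its block diagonal, so $\|V\|\le2K$.

Apply [11] with $\eta=\delta/(6K)$. This gives a sum $\tilde V$ of at most $\lceil36MdK^2/\delta^2\rceil$ terms with $\|\tilde V-V\|\le\delta$. Put $Z=\mathcal T+D^{1/2}(\tilde V-V)D^{1/2}$. Its off-diagonal blocks are those of $D^{1/2}\tilde VD^{1/2}$, and each term of $\tilde V$ contributes to only two of them. ∎

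For a general pair of clouds, $D$ can be much larger than $\mathcal T$. In the symmetric problem it cannot.

**Proposition 3.3 (Symmetric problems).** *In every symmetric problem, $\|D\|\le8\|\mathcal T\|$.*

*Proof.* By uniqueness, $P=N\Pi$ is symmetric. It is therefore a symmetric scaling of a Gaussian kernel matrix, and so it is positive semidefinite.

Fix $i$ and $v\in\mathbb R^d$. Put

$$
t_j=v\cdot(\gamma_{ij}-\mathbb E_i\gamma_i),\qquad b_j=P_{ij}t_j,\qquad \sigma^2=\sum_jP_{ij}t_j^2=N\epsilon\,v^\top D_iv.
$$

Since $\sum_jb_j=0$, we have $|b|^2\le\|b\|_1^2/2\le\sigma^2/2$. Replacing the residual in (1) by its symmetric part does not increase the sum. With $z=f+g$, this gives

$$
\begin{aligned}
4N\epsilon\,v^\top S_{ii}v&\ge\min_z\sum_{kj}P_{kj}(1_{k=i}t_j+1_{j=i}t_k-z_k-z_j)^2\\
&=\min_z\big(2\sigma^2+2P_{ii}t_i^2-4b\cdot z+2z^\top(I+P)z\big)\\
&\ge2\sigma^2-2|b|^2\ge\sigma^2.
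\end{aligned}
$$

Thus $\|D\|\le4\|S\|\le4(2/N+\|\mathcal T\|)\le8\|\mathcal T\|$. ∎

## 4. Spectral Analysis and Lower Bounds

In this section $d=2$, $M=N$, the cost is quadratic, the weights are uniform and $0<\epsilon\le1$. We first estimate the coupling, the spectrum of $L$ and the decay of $A$. We then construct the test matrices and derive the lower bounds.

### 4.1 Evenly spread clouds

Write $x_j=\mathbf y_j^*$ and $n=N\epsilon$. Partition $[0,1]^2$ into $m^2$ square cells of side $h=1/m$, where $m=\lceil\epsilon^{-1/2}\rceil$.

A target cloud in the square is *$\beta$-regular* if each cell contains between $n/\beta$ and $\beta n$ of its points. The pair $(\mathbf Y,\mathbf Y^*)$ is *admissible* if $\mathbf Y^*$ is $\beta$-regular and, after relabeling,

$$
\max_i|\mathbf y_i-x_i|\le\eta_0\,\epsilon^{3/2}.
$$

Here $\eta_0=\eta_0(\beta)\in(0,1]$ is the constant of Lemma 4.1. In particular, the symmetric problem on a regular cloud is admissible.

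In this section and the appendices, the positive constants $c,C$ depend only on $\beta$ and may change between occurrences. We multiply $\mathcal T,S,D,A,B,L$ by $N$ and keep their names. Thus $P=N\Pi$ is doubly stochastic and $L=I-P^\top P$. Regularity gives, for every $x\in\mathbb R^2$ and $a>0$,

$$
\sum_je^{-a|x-x_j|^2/\epsilon}\le C_a\,n. \tag{4}
$$

The next three lemmas are proved in Appendix A.

**Lemma 4.1 (Gaussian bounds).** *If $\eta_0$ is small enough, every admissible pair satisfies*

$$
P_{ij}\le\frac Cn\,e^{-|x_i-x_j|^2/(2\epsilon)}\ \text{ for all } i,j,\qquad P_{ij}\ge\frac cn\ \text{ if } x_i,x_j \text{ lie in equal or adjacent cells.} \tag{5}
$$

Together with (4) and Proposition 2.1, this gives

$$
\|D\|\le C,\qquad 2\le\|\mathcal T\|\le C,\qquad \operatorname{Cap}\le\log(C/\epsilon). \tag{6}
$$

For the last bound, take $q$ uniform.

**Lemma 4.2 (Eigenvalues).** *Let $\mathbf Y^*$ be regular, and let $P$ be any doubly stochastic matrix satisfying the lower bound in (5). The eigenvalues $0=\lambda_0\le\lambda_1\le\cdots$ of $I-P^\top P$ satisfy $\lambda_k\ge c\min(1,\epsilon k)$.*

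Only horizontal displacements will be needed. Let $T$ be the $N\times N$ principal submatrix of $\mathcal T$ belonging to first coordinates. From here on $S,D,A,B$ denote the corresponding restrictions. Thus $T=2I-S=2I-D+A$, with $D$ diagonal.

**Lemma 4.3 (Off-diagonal decay).** *For an admissible pair and $\sqrt\epsilon\le r\le1$,*

$$
\sum_{ik}A_{ik}^2\,\min\big(1,|x_i-x_k|/r\big)^4\le C/r^2.
$$

### 4.2 Test matrices

**Proposition 4.4 (One test matrix per scale).** *There are constants $c_1>0$ and $C_1\ge1$ with the following property. For every admissible pair and every $r\in\{1,\frac12,\frac14,\dots\}$ with $r\ge C_1\sqrt\epsilon$, there is a real symmetric matrix $W_r$ such that:*

*(i) $-\langle T,W_r\rangle\ge c_1N$.*

*(ii) $|(W_r)_{ik}|\le C|x_i-x_k|^2/r^2$, and $(W_r)_{ik}=0$ when $|x_i-x_k|>2r$.*

*(iii) $\|W_r\|\le CNr^2$ and $\|W_r\|_*\le2N$. If $\Lambda$ is diagonal with entries in $[0,1]$, at most $\eta N$ of them nonzero, then $\|\Lambda W_r\|_*\le2\sqrt\eta\,N$.*

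*Proof.* Fix a smooth function $0\le\chi\le1$ that is supported in $[\frac14,\frac34]^2$ and equals one on $[\frac13,\frac23]^2$. For a dyadic square $Q$ of side $r$, let $\chi_Q$ be its rescaling to $Q$. For a frequency $\omega\ge1$, define

$$
a_{Q,t}(x)=\chi_Q(x)\,e^{\mathrm i\omega(x\cdot e_t)/r},\qquad t=1,2.
$$

Regard these functions as vectors by evaluating them at the $x_i$, and put

$$
W_r=\operatorname{Re}\sum_Q\big(a_{Q,2}a_{Q,2}^*-a_{Q,1}a_{Q,1}^*\big).
$$

We will fix $\omega$ to be a constant. Property (ii) follows from $|\cos s-\cos t|\le(s^2+t^2)/2$. For (iii), note that the vectors are bounded by one, that different squares give disjoint supports, and that each square contains at most $CNr^2$ points. Then use $\|\Lambda aa^*\|_*=|\Lambda a||a|$ and Cauchy–Schwarz over $Q$.

It remains to prove (i). Since $|a_{Q,1}|=|a_{Q,2}|$ pointwise,

$$
-\langle T,W_r\rangle=\sum_Q\big(S[a_{Q,2}]-S[a_{Q,1}]\big),\qquad S[a]:=a^*Sa.
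$$

By (1), now with complex $f$ and $g$,

$$
S[a]=\frac4\epsilon\min_{f,g}\sum_{ij}P_{ij}|\zeta_{ij}|^2,\qquad \zeta_{ij}=a(x_i)\,(x_j-x_i)\cdot e_1-f_i-g_j .
$$

Set $\tau=1/\omega+\omega\sqrt\epsilon/r$. We show that for small $\tau$, with constants independent of $\omega$,

$$
S[a_{Q,1}]\le C\tau^2Nr^2,\qquad S[a_{Q,2}]\ge cNr^2. \tag{7}
$$

There are $r^{-2}$ squares. Choosing first $\omega$ and then $C_1$ large therefore gives (i).

*Horizontal oscillation.* The function $\phi=ra_{Q,1}/(\mathrm i\omega)$ satisfies $|\nabla\phi-a_{Q,1}e_1|\le C/\omega$ and $|\nabla^2\phi|\le C\omega/r$. Take $f_i=-\phi(x_i)$ and $g_j=\phi(x_j)$. Then

$$
|\zeta_{ij}|\le C|x_i-x_j|/\omega+C\omega|x_i-x_j|^2/r,
$$

and $\zeta_{ij}=0$ unless $x_i$ or $x_j$ lies in $Q$. Now (4) and (5) give the first bound in (7).

*Vertical oscillation.* Let $a=a_{Q,2}$, and let $f,g$ be optimal. Label the cells by their centers. If $x_i$ lies in cell $z$ and $x_j$ lies in an equal or adjacent cell $z'$, then

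$$
a(x_i)(x_j-x_i)=a(z)(z'-z)+a(z')(x_j-z')-a(z)(x_i-z)+O(h^2\omega/r).
$$

Hence the average of $\zeta_{ij}$ over these two cells has the form

$$
\bar\zeta(z,z')=a(z)(z'-z)\cdot e_1-F(z)-G(z')+O(h^2\omega/r)
$$

for some functions $F,G$ on the cells. For $t=1,2$, put

$$
w_t(z):=\bar\zeta(z,z+he_t)-\bar\zeta(z,z)=h\,a(z)1_{t=1}-\big(G(z+he_t)-G(z)\big)+O(h^2\omega/r).
$$

Jensen's inequality and the lower bound in (5) give

$$
\sum_{z,t}|w_t(z)|^2\le\frac Cn\sum_{ij}P_{ij}|\zeta_{ij}|^2\le\frac{C\,S[a]}N. \tag{8}
$$

We test $w$ against a discrete curl. Let $\psi_t(z)=\overline{a(z-he_t)}-\overline{a(z)}$ and

$$
X=\sum_z\big(w_1(z)\psi_2(z)-w_2(z)\psi_1(z)\big).
$$

Since $h\le\tau r$, the nonzero terms involve only cells inside $Q$, and there are $O(r^2/h^2)$ of them. The terms containing $G$ cancel after summation by parts, because the two difference operators commute. Moreover, $|\psi_t|\le Ch\omega/r$ and $\psi_2=(h\omega/r)(\mathrm i\bar a+O(\tau))$. Therefore

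$$
|X|\ge\frac{h^2\omega}r\Big(\sum_z|a(z)|^2-C\tau\frac{r^2}{h^2}\Big)\ge c\,\omega r.
$$

On the other hand, Cauchy–Schwarz and (8) give $|X|\le C\omega\sqrt{S[a]/N}$. This proves the second bound in (7). ∎

### 4.3 The number of nonzero entries

**Theorem 4.5 (Lower bounds).** *Consider an admissible pair. Let $0<\delta\le c$, and let $Z$ be any real matrix with $\|\mathcal T-Z\|\le\delta\|\mathcal T\|$.*

*(a) If $\Theta:=\min(1/\epsilon,N\delta^2)\ge C$, then*

$$
\operatorname{nnz}(Z)\ge c\,\frac{N\log^2\Theta}{\delta^2}.
$$

*(b) Suppose that $\epsilon\le c$, and that every nonzero entry of $Z$ outside the $2\times2$ diagonal blocks equals the corresponding entry of $\mathcal T$. Then $\operatorname{nnz}(Z)\ge cN^2$.*

Part (b) covers thresholding by magnitude, truncation by distance and every other rule for discarding entries, even if the diagonal blocks are adjusted afterwards.

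*Proof.* Restrict $Z$ to first coordinates and put $E=T-Z$. By (6), $\|E\|\le C\delta$. Let $\Omega$ be the set of off-diagonal positions where $Z$ is nonzero.

Fix a dyadic $r_0\in[C_1\sqrt\epsilon,1]$. Let $W$ be the sum of the $W_r$ over the $J$ dyadic scales in $[r_0,1]$. Summing the geometric series in Proposition 4.4(ii) gives

$$
|W_{ik}|\le C\min\big(1,|x_i-x_k|/r_0\big)^2. \tag{9}
$$

This bound does not grow with $J$, and it shows that $W$ has zero diagonal. For small $\delta$, parts (i) and (iii) give

$$
|\langle Z,W\rangle|\ge c_1NJ-2NJ\|E\|\ge c_1NJ/2.
$$

On $\Omega$ we have $Z=A-E$. Cauchy–Schwarz, (9) and Lemma 4.3 therefore yield

$$
NJ\le C\sqrt{|\Omega|}\,\Big(\frac1{r_0}+\|E1_\Omega\|_F\Big), \tag{10}
$$

where $E1_\Omega$ keeps only the entries in $\Omega$.

In (b), $E1_\Omega=0$, and we take $r_0=1$.

In (a), take the smallest dyadic $r_0\ge C_1\Theta^{-1/2}$. Then $J\ge c\log\Theta$ and $1/r_0\le\delta\sqrt N$. Since $\|E\|_F\le C\delta\sqrt N$, (10) gives $|\Omega|\ge cNJ^2/\delta^2$. ∎

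Because $\mathbf H$ has small eigenvalues, it is natural to store a few global modes separately. The next result limits the gain. It places no restriction on the norm of the correction. Its proof is in Appendix B.

**Theorem 4.6 (Sparse plus low rank).** *Consider an admissible pair, and let $0<\delta\le c$ and $\rho\ge1$. Suppose that $\|\mathcal T-Z-R\|\le\delta\|\mathcal T\|$ with $\operatorname{rank}R\le\rho$. If*

$$
\Theta_\rho:=\frac{\min(1/\epsilon,N\delta^2)}{\rho\log^2(e/\epsilon)}\ge C,
$$

*then $\operatorname{nnz}(Z)\ge cN\delta^{-2}\log^2\Theta_\rho$.*

## 5. Applications to Data Clouds

### 5.1 Uniform samples in the unit square

Case (I) below is the benchmark on which [1] tests its Hessian computation. Here $c$ and $C$ are absolute constants.

**Example 5.1 (Random clouds).** *Let $\mathbf Y^*$ consist of $N$ independent uniform points in $[0,1]^2$. Use the quadratic cost and uniform weights, and suppose that either*

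*(I) $\mathbf Y=\mathbf Y^*$ and $64\log N/N\le\epsilon\le c$, or*

*(II) $\mathbf Y$ is an independent copy of $\mathbf Y^*$ and $CN^{-1/3}\sqrt{\log N}\le\epsilon\le c$.*

*With probability tending to one as $N\to\infty$, the following statements hold for all $N^{-1/3}\le\delta\le c$.*

*(a) The least number of entries satisfies*

$$
c\,\frac{N\log^2(1/\epsilon)}{\delta^2}\le\operatorname{spar}(\delta)\le C\,\frac{N\log^2(1/\epsilon)}{\delta^2}.
$$

*(b) The lower bound still holds when a correction of rank at most $\epsilon^{-1/4}$ is allowed.*

*(c) An approximation of relative error $\delta$ obtained by discarding entries has at least $cN^2$ nonzero entries.*

*Proof.* Each cell count is binomial with mean in $[n/4,n]$. By the Chernoff bound, it lies in $[n/8,2n]$ except with probability $2e^{-n/32}\le2N^{-2}$. There are at most $N$ cells, so $\mathbf Y^*$ is $8$-regular with high probability.

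For (II), we use the matching theorem of [12, 13]. With probability tending to one, the empirical measure of $N$ uniform points in the square is within $\infty$-Wasserstein distance $O(N^{-1/2}\log^{3/4}N)$ of the uniform measure. By the triangle inequality and Birkhoff's theorem, the two clouds can be matched within a distance of the same order. In the stated range this distance is at most $\eta_0\epsilon^{3/2}$. The pair is thus admissible in both cases.

The upper bound follows from Theorem 3.2 and (6). Since $N\delta^2\ge N^{1/3}\ge\epsilon^{-1/3}$, we have $\Theta\ge\epsilon^{-1/3}$. For $\rho=\epsilon^{-1/4}$ and small $\epsilon$, we also have $\Theta_\rho\ge\epsilon^{-1/13}$. Theorems 4.5 and 4.6 give the remaining claims. ∎

### 5.2 The worst symmetric problem

The Hessian of the symmetric problem is proposed in [1] as a reusable substitute for the true Hessian in Newton's method. For this matrix, uniform planar samples attain the worst case up to a constant factor.

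**Corollary 5.2.** *Fix $d\ge2$. For large $N$ and $N^{-1/3}\le\delta\le c$, the maximum of $\operatorname{spar}(\delta)$ over all symmetric problems on $N$ points in $\mathbb R^d$ and all $\epsilon>0$ lies between $cN\log^2N/\delta^2$ and $C_dN\log^2N/\delta^2$.*

*Proof.* The upper bound combines Theorem 3.2, Proposition 3.3 and $\operatorname{Cap}\le\log N$.

For the lower bound, take a cloud from Example 5.1(I) with $\epsilon=N^{-1/2}$, and place it in a coordinate plane. In the original normalization, (1) shows that its Hessian is the direct sum of the planar Hessian and $\frac2NI$. The norm is unchanged, and every approximation restricts to an approximation of the planar Hessian. ∎

## 6. Conclusion

On uniform planar samples, in the ranges of Example 5.1, a sparse EOT Hessian needs order $N\log^2(1/\epsilon)/\delta^2$ entries, and that many suffice. Any subquadratic approximation must change the values of the off-diagonal entries it keeps.

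The lower bounds concern explicit sparse and sparse-plus-low-rank matrices. They do not cover hierarchical formats or implicit products as in [6]. The upper bound concerns storage, since its construction starts from the dense Hessian. Two questions remain open: whether the sparse matrix can be built in nearly linear time, and whether the error in Theorem 3.2 can be bounded by $\delta\|\mathcal T\|$ for arbitrary pairs of clouds.

## Appendix A. Proofs for the Spectral Analysis

### A.1 Proof of Lemma 4.2

We have $g^\top Lg=\frac12\sum_{jl}(P^\top P)_{jl}(g_j-g_l)^2$. If $x_j,x_l$ lie in equal or adjacent cells, summing over the cell of $x_j$ gives $(P^\top P)_{jl}\ge c/n$. Let $\bar g_z$ and $V_z$ be the mean and variance of $g$ in cell $z$. Then

$$
g^\top Lg\ge cn\Big(\sum_zV_z+\sum_{z\sim z'}(\bar g_z-\bar g_{z'})^2\Big),\qquad |g|^2\le\beta n\sum_z(V_z+\bar g_z^2).
$$

The Laplacian of the $m\times m$ grid has eigenvalues $4\sin^2\frac{\pi a}{2m}+4\sin^2\frac{\pi b}{2m}$ for $0\le a,b<m$. The one of index $k$ is therefore at least $c\epsilon k$.

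If $k<m^2$, require $\bar g$ to be orthogonal to the first $k$ grid eigenvectors. Otherwise require $\bar g=0$. These are at most $k$ linear conditions, and under them $g^\top Lg\ge c\min(1,\epsilon k)|g|^2$. The min–max principle finishes the proof. ∎

### A.2 Proof of Lemma 4.1

*The symmetric problem.* Write $P_{ij}=u_iu_je^{-|x_i-x_j|^2/\epsilon}$ and $F(x)=\sum_ju_je^{-|x-x_j|^2/\epsilon}$, so that $u_i=1/F(x_i)$. Let $F$ attain its maximum $F_*$ over $\mathbb R^2$ at $x_*$. Then $u_i\ge1/F_*$. Summing over the cell of $x_i$ gives $F(x_i)\ge cn/F_*$. Hence

$$
1/F_*\le u_i\le CF_*/n. \tag{11}
$$

The numbers $q_j=u_je^{-|x_*-x_j|^2/\epsilon}/F_*$ sum to one, and $\nabla F(x_*)=0$ means that $\sum_jq_jx_j=x_*$. By Jensen's inequality,

$$
\frac{F(x)}{F_*}=\sum_jq_je^{(|x_*-x_j|^2-|x-x_j|^2)/\epsilon}\ge e^{-|x-x_*|^2/\epsilon}.
$$

Taking $x=x_j$ gives $q_j\le F_*^{-2}$. By (11), we also have $q_j\le Cn^{-1}e^{-|x_*-x_j|^2/\epsilon}$. So by (4), at least half of the mass of $q$ lies within distance $C\sqrt\epsilon$ of $x_*$. There are at most $Cn$ points in this disc, and therefore $F_*^2\le Cn$. Now (11) gives $c\le\sqrt n\,u_i\le C$.

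*Moving the source.* Let $\eta=\max_i|\mathbf y_i-x_i|$ and $C_{ij}(t)=|x_i+t(\mathbf y_i-x_i)-x_j|^2$ for $t\in[0,1]$. Write

$$
P_{ij}(t)=u_iu_j\exp\frac{f_i(t)+g_j(t)-C_{ij}(t)}\epsilon,\qquad \sum_jg_j(t)=0.
$$

Then $f(0)=g(0)=0$. The potentials are smooth in $t$ by the implicit function theorem, because the kernel of $\mathbf H$ is spanned by $(\mathbf 1,-\mathbf 1)$. As long as $\|f\|_\infty,\|g\|_\infty\le\epsilon$, the bounds (5) hold with constants independent of $\eta_0\le1$.

Differentiating the marginal constraints shows that $\dot f_i+\dot g_j$ is the $P$-weighted least-squares fit to $\dot C_{ij}$. Since $|\dot C_{ij}|\le2\eta(|x_i-x_j|+\eta)$,

$$
\dot g^\top L\dot g\le\sum_{ij}P_{ij}(\dot f_i+\dot g_j)^2\le\sum_{ij}P_{ij}\dot C_{ij}^2\le CN\epsilon\eta^2.
$$

Lemma 4.2 gives $|\dot g|^2\le CN\eta^2$. The differentiated constraints read

$$
\dot f_i=\sum_jP_{ij}(\dot C_{ij}-\dot g_j),\qquad \dot g_j=\sum_iP_{ij}(\dot C_{ij}-\dot f_i).
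$$

Using $\sum_jP_{ij}^2\le C/n$, the first gives $\|\dot f\|_\infty\le C\eta/\sqrt\epsilon\le C\eta_0\epsilon$. The second then gives the same bound for $\dot g$. For small $\eta_0$ the potentials stay below $\epsilon/2$, so by continuity (5) holds up to $t=1$. ∎

### A.3 Proof of Lemma 4.3

By (4) and (5), the entries of $B$ and of $P^\top P$ are bounded in absolute value by $Cn^{-1}e^{-|x_i-x_j|^2/(4\epsilon)}$. In particular, $\|B\|\le C$ and $\|B\|_F\le C\epsilon^{-1/2}$. Write

$$
A=\int_0^\infty X_s\,ds,\qquad X_s=BG_s^2B^\top,\qquad G_s=(L+sI)^{-1},
$$

and put $s_0=\epsilon/r^2\in[\epsilon,1]$. Call an eigenvector of $L$ *low* if its index is at most $1/\epsilon$, and *high* otherwise.

*The range $s\le s_0$.* The integral acts on an eigenvalue $\lambda>0$ through the factor $s_0/(\lambda(\lambda+s_0))$. By $B^\top B\preceq CL$ and Lemma 4.2, the low eigenvectors contribute a Frobenius norm of at most

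$$
C\Big(\sum_{k\ge1}\frac{s_0^2}{(\epsilon k+s_0)^2}\Big)^{1/2}\le C\sqrt{s_0/\epsilon}=C/r.
$$

The high eigenvectors contribute at most $Cs_0\|B\|\|B\|_F\le C/r$. Thus

$$
\Big\|\int_0^{s_0}X_s\,ds\Big\|_F\le C/r. \tag{12}
$$

*The range $s\ge s_0$.* We use exponential conjugation, following Combes and Thomas [14]. For $\theta\in\mathbb R^2$, let $X^\theta$ be the matrix with entries $X_{ik}e^{\theta\cdot(x_i-x_k)}$. This operation respects products and inverses. Take $\epsilon|\theta|^2=\kappa\min(s,1)$ with a small constant $\kappa$.

The entry bounds, (4) and the Schur test give

$$
\|B^{\pm\theta}-B\|\le C\sqrt\epsilon\,|\theta|,\qquad \|B^{\pm\theta}\|_F\le C\epsilon^{-1/2},\qquad \Big\|\frac{L^\theta+(L^\theta)^\top}2-L\Big\|\le C\epsilon|\theta|^2.
$$

The last bound is quadratic in $\theta$ because the entries involve $\cosh(\theta\cdot(x_i-x_k))-1$. For small $\kappa$, the symmetric part of $L^\theta+sI$ is therefore at least $(L+sI)/2$. Hence $G_s^\theta=G_s^{1/2}VG_s^{1/2}$ for a matrix $V$ with $\|V\|\le2$. Also $\|B^{\pm\theta}G_s^{1/2}\|\le C$, and

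$$
X_s^\theta=(B^\theta G_s^{1/2}V)\,G_s\,\big(VG_s^{1/2}(B^{-\theta})^\top\big).
$$

Suppose first that $s\le1$, and split the middle factor into its low and high parts. Since $s\ge\epsilon$, the low part has squared Frobenius norm at most $C\sum_{k\ge0}(\epsilon k+s)^{-2}\le C/(s\epsilon)$. The high part has bounded spectral norm, and for it we use $\|B^\theta G_s^{1/2}\|_F\le C(s\epsilon)^{-1/2}$. Thus $\|X_s^\theta\|_F\le C(s\epsilon)^{-1/2}$.

If $s\ge1$, then $\|G_s^\theta\|\le2/s$ gives $\|X_s^\theta\|_F\le Cs^{-2}\epsilon^{-1/2}$.

Now apply these bounds with $\theta$ in each of the directions $\pm e_1,\pm e_2$, and use $|z|^2\le C|\theta|^{-2}e^{|\theta|\|z\|_\infty}$. In both cases,

$$
\Big(\sum_{ik}(X_s)_{ik}^2|x_i-x_k|^4\Big)^{1/2}\le C\sqrt\epsilon\,s^{-3/2}.
$$

The integral of the right side over $s\ge s_0$ is at most $Cr$. Dividing by $r^2$ and adding (12) proves the lemma. ∎

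## Appendix B. Proof of Theorem 4.6

We use the reweighting lemma of Cohen, Lee, Musco, Musco, Peng and Sidford [15, Lemma 1]. Let $R$ have rank at most $\rho$, and let $\alpha>0$. Then there is a diagonal matrix $\Lambda$ with entries in $[0,1]$, at most $\rho/\alpha$ of them different from one, such that the orthogonal projector $\mathcal P$ onto the range of $\Lambda R$ has $\mathcal P_{ii}\le\alpha$ for all $i$. In particular,

$$
|(\mathcal Pb)_i|\le\sqrt\alpha\,|b|\quad\text{for every vector } b. \tag{13}
$$

Restrict $Z$ and $R$ to first coordinates. Put $E=T-Z-R$, so that $\|E\|\le C\delta$. Let $\Omega$ be the support of $Z$. We may assume $|\Omega|\le N\delta^{-2}\log^2\Theta_\rho$, since otherwise there is nothing to prove. Set

$$
\ell=\log(e/\epsilon),\qquad r_0=C_1\min(1/\epsilon,N\delta^2)^{-1/2},\qquad r_1=\frac1{\ell\sqrt\rho}.
$$

Let $W$ be the sum of the $W_r$ over the $J\ge c\log\Theta_\rho$ dyadic scales in $[r_0,r_1]$. By Proposition 4.4, it satisfies (9), $\|W\|\le CNr_1^2$, and $|We_k|\le C\sqrt N\,r_1$ for every $k$.

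Fix a small constant $\eta$, and take $\Lambda$ and $\mathcal P$ for $\alpha=\rho/(\eta N)$. Let $\Lambda'$ be the diagonal zero–one matrix that keeps the columns of $Z$ with at most $|\Omega|/(\eta N)$ nonzero entries. It removes at most $\eta N$ columns. For any matrix $X$, write $X'=\Lambda X\Lambda'$.

The matrix $F=\mathcal PW$ satisfies

$$
\langle R',W-F\rangle=0,\qquad \|F\|_*\le\rho\|W\|\le CN,\qquad |F_{ik}|\le\frac C{\ell\sqrt\eta}.
$$

The last bound follows from (13).

*A lower bound for the pairing.* Proposition 4.4(iii) gives $\|W-W'\|_*\le4\sqrt\eta\,NJ$. Since $\langle T',W\rangle=\langle T,W'\rangle$,

$$
|\langle Z',W-F\rangle|=|\langle T'-E',W-F\rangle|\ge(c_1-C\sqrt\eta-C\delta)NJ-CN. \tag{14}
$$

Fix $\eta$ and the upper bound on $\delta$ so that the bracket is at least $c_1/2$.

*The correction is small on $\Omega$.* For a kept column $k$, let $\Gamma_k$ be the set of $i$ with $Z_{ik}\ne0$ or $|x_i-x_k|\le r_0$. For large $\Theta_\rho$,

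$$
\alpha|\Gamma_k|\le C\rho\Big(\frac{\log^2\Theta_\rho}{N\delta^2}+r_0^2\Big)\le C\,\frac{1+\log^2\Theta_\rho}{\Theta_\rho}\le\frac12.
$$

The vector $\Lambda Re_k$ lies in the range of $\mathcal P$. By (13), its norm on $\Gamma_k$ is therefore at most its norm outside $\Gamma_k$. Outside $\Gamma_k$ we have $R_{ik}=A_{ik}-E_{ik}$ and $|x_i-x_k|>r_0$. Lemma 4.3 now gives

$$
\|R'1_\Omega\|_F\le C/r_0+\|E\|_F\le C\delta\sqrt N. \tag{15}
$$

*An upper bound for the pairing.* On $\Omega$ we have $Z'=T'-E'-R'$. Lemma 3.1 and (6) give $\sum_{ik}|T_{ik}|\le CN\ell$, so

$$
\sum_{ik}|T_{ik}F_{ik}|\le CN.
$$

By (9) and Lemma 4.3,

$$
\sum_{(i,k)\in\Omega}|T_{ik}W_{ik}|\le C\sqrt{|\Omega|}/r_0\le C\delta\sqrt{N|\Omega|}.
$$

The entries of $W-F$ are bounded, so by (15) the terms containing $E'$ and $R'$ contribute at most $C\delta\sqrt{N|\Omega|}$. Combining these estimates with (14) gives

$$
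NJ\le C\delta\sqrt{N|\Omega|}+CN.
$$

For large $\Theta_\rho$ the last term is absorbed, and $|\Omega|\ge cNJ^2/\delta^2$. ∎
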